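# Fragmented Condensation in the Frozen Phase of Spherical Boltzmann Machine Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles of spherical Boltzmann machines freeze at high training temperature, where their replica solution stops depending on the number of replicas. What does one machine drawn from a frozen ensemble look like? We determine its limit law rigorously, for any finite number of data points. The edge of its spectrum is pushed into the semicircle by an amount of order $N^{-1/2}$ and becomes a hard edge, with gaps of order $1/N$. Generated data therefore condense on infinitely many eigenvectors, with random weights decaying as $j^{-2}$. Their overlaps are continuously distributed and are not ultrametric. We also obtain an exact sum rule for the overlap, and an explicit correction of order $\sqrt N$ to the replica value of the log marginal likelihood.

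*Introduction.* The spherical model with Gaussian couplings is the simplest spin glass [1]. At low temperature its spins condense on the top eigenvector of the couplings, and the overlap of two samples concentrates on two opposite values [2]. This happens because the top spectral gap, of order $N^{-2/3}$, is much larger than the thermal resolution $1/N$.

Couplings produced by learning are atypical. Tulinski, Fernandez-de-Cossio-Diaz, Cocco and Monasson [3] observed that training on $K$ data points at temperature $T$ reweights the couplings by $Z^n$, with $n=-K/T$, as in partial annealing [4]. Below a critical value $n_c$ their solution freezes, by the mechanism of [5]. They describe a sampled machine through its top eigenvector. A later random matrix analysis [6] places the condensate on at most $K$ eigenvectors, with self-averaging overlaps. Both works, and the large deviation theorems behind them [7], locate eigenvalues only up to $o(1)$, which is too coarse to determine the Gibbs measure.

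Here we resolve the spectrum at the scale $1/N$. We confirm the free energy of [3], but find that no finite number of eigenvectors carries the frozen condensate. The closest earlier results on the Gibbs measure concern two outliers separated by a prescribed gap $c/N$, see Banerjee and Jana [8] and Sec. G of [3]. Hard edges are known to appear when a wall is imposed inside a spectrum [9] or at its edge [10]. In the present problem, training produces both the wall and the gaps.

We first define the limit process and state the results, and then discuss one-dimensional data and the method. All proofs are in the Supplemental Material (SM).

*Model and limit process.* The energy is $-\frac12\sigma^\top J\sigma$ with $|\sigma|^2=N$, and the prior is proportional to $e^{-N\gamma\operatorname{tr}J^2/4}$. The data $\xi^1,\dots,\xi^K$ enter through $\frac1N\sum_k\xi^k\xi^{k\top}=\sum_k\chi_ku_ku_k^\top$, with orthonormal $u_k$ and $\chi_1\ge\chi_2\ge\cdots$. We keep $K,T,\gamma,\chi_k$ fixed as $N\to\infty$ and set
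$$p=\frac KT,\qquad \beta=\sqrt{\frac T\gamma},\qquad \theta_k=\frac{\chi_k}{\sqrt{\gamma T}},\qquad W=\frac J\beta,\qquad x=\sqrt{\frac\beta N}\,\sigma .$$
Let $Z_\beta(W)$ be the average of $e^{Nx^\top Wx/2}$ over the sphere $|x|^2=\beta$, and let $\langle\cdot\rangle$ be the Gibbs average. With $\Theta=\sum_k\theta_ku_ku_k^\top$, the tempered posterior of [3] is
$$P_T(dW)=\frac1Y\,e^{\frac N2\operatorname{tr}\Theta W}Z_\beta(W)^{-p}\,P_{\rm GOE}(dW),\tag{1}$$
where $P_{\rm GOE}$ is the probability law proportional to $e^{-N\operatorname{tr}W^2/4}$ and $Y$ is the marginal likelihood. The eigenvalues of $W$ are $\lambda_1\ge\lambda_2\ge\cdots$, with unit eigenvectors $v_j$. Eigenvectors always carry independent uniform signs.

Let $\nu$ be the largest number in $(0,1]$ such that
$$\kappa:=p(\beta-\nu)-\sum_kb_k\ge0,\qquad b_k:=(\theta_k-1/\nu)_+ .\tag{2}$$
Let $d$ be the number of positive $b_k$. Put $\rho=\beta-\nu$ and $q=\rho/\beta$. Put $\omega_k=1-\nu/\theta_k$ if $\theta_k\ge1/\nu$, and $\omega_k=0$ otherwise. The frozen phase, green and orange in [3], is the region $\kappa>0$. There $\nu=1$ and
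$$\kappa=(\beta-1)(n_c-n),\qquad n_c=-\sum_kb_k/(\beta-1).$$
We set $r=\infty$ if $\kappa>0$, and $r=d$ if $\kappa=0$.

To define the limit, draw a positive definite matrix $A$ of size $d+L$ with the Wishart density
$$\propto(\det A)^{p/2}e^{-\frac12\operatorname{tr}SA},\qquad S=\operatorname{diag}(b_1,\dots,b_d,\kappa/L,\dots,\kappa/L).\tag{3}$$
Let $a_1<a_2<\cdots$ be its eigenvalues, and $c_j=(c_{jk})_{k\le d}$ the first $d$ coordinates of its eigenvectors. We write $\mathcal W$ for the law of $(a_j,c_j)_{j\le r}$, with $L=0$ if $\kappa=0$ and in the limit $L\to\infty$ if $\kappa>0$. In the latter case the $\kappa a_j$ form the real hard-edge (Bessel) process with $d$ spikes of Ramírez and Rider [11].

Given $a$, take independent $y_j\sim\mathcal N(0,1/a_j)$ for $j\le r$. Let $f_a$ be the density of $|y|^2$, and $\mathcal G_a$ the law of $y$ conditioned on $|y|^2=\rho$. Finally, let
$$\mathcal P(da,dc)\propto\frac{\mathcal W(da,dc)}{\Omega(a)},\qquad \Omega(a)=\int_{-a_1}^\infty f_{a+w}(\rho)^p\,dw,\tag{4}$$
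where $a+w$ is the sequence $(a_j+w)_j$.

*Law of a sampled machine.*

**Theorem 1.** *Assume $r\ge2$. Draw $W$ from $P_T$ and independent samples $x^1,x^2,\dots$ from its Gibbs measure. Draw $(a,c)$ from $\mathcal P$ and independent samples $y^1,y^2,\dots$ from $\mathcal G_a$. Then, jointly in finite-dimensional distributions, for $j\le r$, $k\le d$ and $\ell\ne\ell'$,*
$$N(\lambda_1-\lambda_j)\Rightarrow a_j-a_1,\qquad u_k\cdot v_j\Rightarrow\sqrt{\omega_k}\,c_{jk},\qquad v_j\cdot x^\ell\Rightarrow y^\ell_j,$$
$$x^\ell\cdot x^{\ell'}\Rightarrow y^\ell\cdot y^{\ell'},\qquad u_k\cdot x^\ell\Rightarrow\sqrt{\omega_k}\sum_jc_{jk}y_j^\ell .$$

The theorem covers the whole frozen phase, and every unfrozen phase with at least two condensed modes. For $d=2$ and $\kappa=0$, integrating (4) over $a_1+a_2$ shows that the gap $\Delta=a_2-a_1$ has density proportional to
$$\Delta\,I_0\big((b_1-b_2)\Delta/4\big)\big/I_0(\rho\Delta/4)^p,$$
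with $I_0$ the modified Bessel function. This is the gap that [3,8] take as given.

*Fragmentation and overlaps.* Let $R=\sigma^1\cdot\sigma^2/N$ and $\pi_k=b_k/(p\rho)$. The sum of the $\pi_k$ is $1$ when $\kappa=0$, and $n_c/n<1$ when $\kappa>0$.

**Theorem 2.** *Assume $r\ge2$.*

*(i) The support of $\mathcal G_a$ is the whole sphere $|y|^2=\rho$. The limit of $R$ has a density with support $[-q,q]$. Neither the overlaps nor their absolute values are ultrametric.*

*(ii) The weights $\langle(v_j\cdot\sigma)^2\rangle/N$, $j\le r$, converge in law to positive variables $q_j$ with $\sum_jq_j=q$. If $\kappa>0$, then almost surely*
$$q_j\sim\frac{4\kappa}{\pi^2\beta\,j^2}\qquad(j\to\infty).$$

*(iii) Under $P_T$,*
$$\frac1N\mathbb E\langle(u_k\cdot\sigma)^2\rangle\to q\,\omega_k\pi_k,\qquad \mathbb E\langle R^2\rangle\to q^2\,\frac{1+p\sum_k\pi_k^2}{1+p}.\tag{5}$$

The first limit in (5) agrees with the expression for $m_k^2/n$ in Sec. B of [3]. The second would equal $q^2$ for a condensate on one eigenvector. In the orange phase, where $d=0$, it equals $q^2\,T/(T+K)$.

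*Edge of the spectrum and marginal likelihood.* Let $\psi(\theta)=\theta^2/4$ for $\theta\le1$, and $\psi(\theta)=\theta-\frac34-\frac12\ln\theta$ for $\theta\ge1$.

**Theorem 3.** *If $\kappa>0$, then $\sqrt N\,(2-\lambda_1)\to2\sqrt\kappa$ in $P_T$-probability, and*
$$\ln Y=N\Big[\sum_k\psi(\theta_k)-p\,\psi(\beta)\Big]+\frac23\,\kappa^{3/2}\sqrt N+o(\sqrt N).\tag{6}$$

The bracket is the frozen replica value. A heuristic, not used in the proofs, explains the scales. Lowering the edge by $\epsilon$ gains $N\kappa\epsilon/2$ in log weight and costs $N^2\epsilon^3/24$, by the left tail of the Tracy–Widom law [12]. The optimum is $\epsilon=2\sqrt{\kappa/N}$. A wall at this depth creates gaps of order $(N\epsilon)^{-2}\sim1/N$, which is the thermal resolution.

*One-dimensional case.* Suppose that $\chi_1=K$ is the only nonzero eigenvalue. In the green phase, $K<T<K^2/\gamma$, we find $\kappa=1-K/T$, independently of the regularization.

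Given the spectrum, (1) shows that $(\sqrt{\theta_1}\,u_1\cdot v_j)_j$ is a Gibbs sample on the sphere of squared radius $\theta_1$. By SM Sec. E, the limit $c$ therefore has weight $e^{-b_1\sum_ja_jc_j^2/2}$ on the unit sphere. The vector $y/\sqrt\rho$ has the same weight with $\rho$ in place of $b_1$, and $b_1/\rho=|n_c|$. Thus, *inside the condensate, the data direction is a sample of the machine at the relative temperature $1/|n_c|$.* In particular, $(u_1\cdot v_1)^2$ is not self-averaging: its limit has support $[0,\omega_1]$.

*Method.* We relax the spherical constraint with a chemical potential, as usual [1], and give this potential a flat prior. The resulting Gaussian ensembles form a conjugate family, with exact identities for posterior means in the manner of Diaconis and Ylvisaker [13]. A macroscopic calculation, applied after conditioning on generated samples, then gives Stein equations for those samples. Their solution is a vector analogue of the Blackwell–MacQueen urn [14]. The urn determines the microscopic spectrum, much as in the ergodic decomposition of inverse Wishart measures [15]. Finally, $P_T$ has a bounded density with respect to the Gaussian ensemble.

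*Perspectives.* Below $n_c$ the free energy per spin is frozen, but the machine keeps changing: the excess $n_c-n$ sets the tail of the condensate. Our results leave open the window $\kappa\sim N^{-1/3}$, where the soft edge should turn into a hard one, and the regime $K\propto N$.

---

# Supplemental Material

## Notations

| Notation | Meaning |
|---|---|
| $\mu$ | Chemical potential, $\mu>\lambda_1$ |
| $\Sigma$, $\alpha_j$ | $[N(\mu-W)]^{-1}$ and its decreasing eigenvalues |
| $G$, $s$ | $(z-W)^{-1}$ and $\frac1N\operatorname{tr}G$ |
| $g$, with any indices | Independent standard Gaussian variables |
| $B$ | $\operatorname{diag}(b_1,\dots,b_d)$ |

For random quantities, $o(1)$ means convergence to zero in probability. Constants $C$ do not depend on $N$.

## A. Gaussian ensemble

For $p,t>0$, define a law on the pairs $(W,\mu)$ with $\mu>\lambda_1$:
$$\mathbb Q_{p,t,\Theta}(dW,d\mu)=\frac1{F(t)}\,e^{\frac N2(\operatorname{tr}\Theta W-t\mu)}\det(\mu-W)^{p/2}\,P_{\rm GOE}(dW)\,d\mu .$$
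From now on $\mathbb E$ refers to this law $\mathbb Q$, and $\nu,b_k,\omega_k,\kappa$ are defined with $t$ in place of $p\beta$. If $x^1,\dots,x^m$ are independent $\mathcal N(0,\Sigma)$ samples, the conditional law of $(W,\mu)$ given them is again of this form, with parameters
$$p+m,\qquad t+\sum_\ell|x^\ell|^2,\qquad \Theta+\sum_\ell x^\ell x^{\ell\top}.\tag{A1}$$

The density vanishes on the boundary $\mu=\lambda_1$. Integration by parts in $W$ and in $\mu$ gives
$$p\,\mathbb E\Sigma=\Theta-\mathbb EW,\qquad p\,\mathbb E\operatorname{tr}\Sigma=t.\tag{A2}$$
For $0<\epsilon<\min(1,p/2)$, integration by parts in $\mu$ also gives
$$\mathbb E[(p\operatorname{tr}\Sigma-t)(\operatorname{tr}\Sigma)^\epsilon]=2\epsilon\,\mathbb E[(\operatorname{tr}\Sigma)^{\epsilon-1}\operatorname{tr}\Sigma^2]\le2\epsilon\,\mathbb E(\operatorname{tr}\Sigma)^{1+\epsilon}.$$
Hence $\mathbb E(\operatorname{tr}\Sigma)^{1+\epsilon}\le C$, so $\operatorname{tr}\Sigma$ and $|x|^2$ are uniformly integrable.

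The weight multiplying $P_{\rm GOE}$ is log-concave in $(W,\mu)$. By Prékopa's theorem, it remains log-concave after integrating out $\mu$. We use two properties of log-concave perturbations of a Gaussian law:

- If $\varphi$ is 1-Lipschitz for the Frobenius norm, then $\operatorname{Var}\varphi(W)\le2/N$ (Brascamp and Lieb [16]).
- If $\varphi$ is convex, then $\mathbb E\varphi(W-\mathbb EW)\le\mathbb E_{\rm GOE}\,\varphi(W)$ (Hargé [17]).

With (A2), the second property bounds all moments of $\|W\|$.

The variable $\mu$ also concentrates. Let $\hat\mu(W)\in(\lambda_1,\lambda_1+p/t]$ solve $p\,s(\hat\mu)=t$. It is increasing in $W$ and commutes with shifts, so it is 1-Lipschitz. Given $W$, the log density of $\mu$ has derivative $\frac N2(p\,s(\mu)-t)$. This derivative points towards $\hat\mu$. Since $(1/s)'\ge1$, its size is at least $c_\epsilon N$ when $|\mu-\hat\mu|>\epsilon$. Thus $\mu$ has bounded moments and vanishing variance.

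## B. Macroscopic limit

In Secs. B and C, the parameters $t$ and $\theta_k\ge0$ may depend on $N$, provided that they converge and $\lim t>0$. We use the same letters for their limits. Put $\mu_*=\nu+1/\nu$ and $\phi(\theta)=(\theta-1/\nu)_+(1-\nu/\theta)$, so that $\phi(\theta_k)=b_k\omega_k$.

**Lemma 1.** *In probability, $\mu\to\mu_*$, the spectrum of $W$ converges to the semicircle law, and the spectral measure of $u_k$ converges to a deterministic law with mass $\omega_k$ at $\mu_*$. Moreover $\|p\,\mathbb E\Sigma-\phi(\Theta)\|\to0$. If $\epsilon_N\to0$ slowly enough, the spectral projector $\Pi$ of $W$ on $(\mu_*-\epsilon_N,\infty)$ satisfies*
$$u_k^\top\Pi u_l\to\omega_k\delta_{kl},\qquad\operatorname{tr}\Sigma(1-\Pi)\to\nu,\qquad\|\Sigma(1-\Pi)\|\to0.\tag{B1}$$

*Proof.* By symmetry, $\mathbb E\Sigma$ and $\mathbb EG$ have the $u_k$ as eigenvectors, and $\mathbb E\Sigma$ is a scalar of order $1/N$ on their orthogonal complement. Pass to a subsequence along which $\mu\to\mu_*$ and $p\,u_k^\top\mathbb E\Sigma u_k\to\phi_k$, with $\mu_*$ and $\phi_k\ge0$ still unknown.

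For nonreal $z$, integration by parts gives $\mathbb E[(W-\Theta+p\Sigma)G]=\mathbb E[sG]+\mathbb E[G^2]/N$. Since $\Sigma G=(\Sigma-G/N)/(z-\mu)$,
$$\mathbb E[(z-s-\Theta)G]=1-p\,\mathbb E\frac\Sigma{z-\mu}+O(1/N).\tag{B2}$$
The normalized trace of (B2), with concentration, shows that $s$ tends to the semicircle transform $s_0$. Hence $\mu_*\ge2$. For now, define $\nu=s_0(\mu_*)\in(0,1]$.

Write $\vartheta=1/s_0(z)$. For real $z>\mu_*$, $\vartheta$ ranges over $(1/\nu,\infty)$ and $z-\mu_*=\phi(\vartheta)$. By (B2) and analytic continuation, the limiting spectral measure of $u_k$ has Stieltjes transform
$$\frac{1-\phi_k/\phi(\vartheta)}{\vartheta-\theta_k}.$$
This measure lives on $(-\infty,\mu_*]$, so the transform is finite and positive for all $\vartheta>1/\nu$. This forces $\phi_k=\phi(\theta_k)$. Multiplying by $\phi(\vartheta)$ and letting $\vartheta\downarrow1/\nu$ gives the mass $\omega_k$. Equation (B1) follows by taking first a fixed $\epsilon$ and then $\epsilon\downarrow0$.

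It remains to identify $\nu$. The vectors $\Pi u_k/\sqrt{\omega_k}$ with $\omega_k>0$ are asymptotically orthonormal, so
$$\operatorname{tr}\Sigma\ge\nu+\sum_{k:\,\omega_k>0}u_k^\top\Sigma u_k/\omega_k-o(1).\tag{B3}$$
Taking expectations gives $t\ge p\nu+\sum_kb_k$.

Suppose $\nu<1$, that is, $\mu_*>2$. By (A2), the compression of $W$ to the complement of all the $u_k$ has a negative semidefinite mean. By Sec. A, its top eigenvalue is at most $2+o(1)$. Consider a unit vector $v$ in the range of $\Pi$, orthogonal to the $\Pi u_k$ with $\omega_k>0$. It would satisfy $v\cdot u_k=o(1)$ for all $k$, and hence $v^\top Wv\le2+o(1)$, which is impossible. These $\Pi u_k$ therefore span the range of $\Pi$ with high probability, and (B3) is an equality.

So $t\ge p\nu+\sum_kb_k$, with equality if $\nu<1$. The right side is strictly increasing in $\nu$, so $\nu$ is the value defined by (2). ∎

## C. Law of the generated data

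Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$, and identify $\mathbb R^d$ with the span of the first $d$ vectors. With independent $X_m\sim\chi^2_{p+m+2}$, define the urn
$$y^{m+1}=X_m^{-1/2}\Big(\sum_{k\le d}g_{mk}\sqrt{b_k}\,e_k+\sum_{\ell\le m}g'_{m\ell}\,y^\ell+\sqrt\kappa\,e_{d+m+1}\Big),\qquad m\ge0.\tag{C1}$$

**Lemma 2.** *Under $\mathbb Q$, independent $\mathcal N(0,\Sigma)$ samples satisfy, jointly in law,*
$$x^\ell\cdot x^{\ell'}\to y^\ell\cdot y^{\ell'}+\nu\delta_{\ell\ell'},\qquad u_k\cdot x^\ell\to\mathbf 1_{k\le d}\,\sqrt{\omega_k}\;e_k\cdot y^\ell.\tag{C2}$$

*Proof.* **Step 1: updating the parameters.** Suppose that deterministic $x^1,\dots,x^m$ satisfy (C2) for some vectors $y^\ell$, which lie in $\mathbb R^d$ if $\kappa=0$. Let $V$ have columns $\sqrt{\theta_k}\,u_k$ ($k\le d$) and $x^\ell$. Let $H$ have columns $\sqrt{\theta_k-\nu}\,e_k$ ($k\le d$) and $y^\ell$. Then $V^\top V\to\nu+H^\top H$.

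Put $B_m=B+\sum_\ell y^\ell y^{\ell\top}$ and $\delta=1/\nu-\nu$. Either $\delta=0$, or $\kappa=0$ and the range of $H$ is $\mathbb R^d$. In both cases $HH^\top=B_m+\delta$ on that range.

The updated spike in (A1) is the asymptotically orthogonal sum of $VV^\top$ and the modes $k>d$. Its limiting eigenvalues above $1/\nu$ are therefore $1/\nu+b'$, where $b'$ runs over the nonzero eigenvalues of $B_m$. Also,
$$t+\sum_\ell|x^\ell|^2-(p+m)\nu-\operatorname{tr}B_m\to\kappa .$$
So the update preserves $\nu$ and $\kappa$, and replaces $B$ by $B_m$. Applying Lemma 1 to the updated ensemble gives
$$(p+m)\,V^\top\mathbb E[\Sigma\mid x^1,\dots,x^m]\,V\to(H^\top H-\delta)_+H^\top H=H^\top B_mH.\tag{C3}$$

**Step 2: one sample.** For $k\le d$, set
$$\hat u_k=u_k/\sqrt{\omega_k},\qquad y_k=\hat u_k\cdot x,\qquad\zeta=|x|^2-\nu-|y|^2,\qquad x^\perp=x-\sum_ky_k\hat u_k .$$
By Lemma 1, $u_k\cdot x\to0$ for $k>d$, and $\mathbb E\zeta\to\kappa/p$. By (B1), $|(1-\Pi)x|^2\to\nu$ and $y_k=\Pi\hat u_k\cdot x+o(1)$, so Bessel's inequality gives $\zeta\ge-o(1)$. Every limit point of $(y,\zeta)$ thus has $\zeta\ge0$, and has $\zeta=0$ if $\kappa=0$.

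Let $\bar\Sigma=(p+1)\mathbb E[\Sigma\mid x]$. By (A2), $\operatorname{tr}\bar\Sigma=t+|x|^2$. By (C3), up to errors $o(1)$,
$$\hat u_k^\top\bar\Sigma\hat u_l=b_k\delta_{kl}+y_ky_l,\qquad\hat u_k^\top\bar\Sigma x^\perp=y_k\zeta,\qquad x^{\perp\top}\bar\Sigma x^\perp=\zeta^2 .$$
Let $\varphi(y,\zeta)$ be smooth with compact support. All these quantities are bounded on its support. Apply the Gaussian identity $\mathbb E[x\cdot\Psi(x)]=\mathbb E\operatorname{tr}[\Sigma\nabla\Psi(x)]$ to $\Psi=\varphi\,\hat u_k$ and to $\Psi=\varphi\,x^\perp$, noting that $\nabla\zeta=2x^\perp$. With $\mathcal D=y\cdot\nabla_y+2\zeta\partial_\zeta$, every limit point satisfies
$$(p+1)\,\mathbb E[y_k\varphi]=\mathbb E[b_k\partial_k\varphi+y_k\mathcal D\varphi],\tag{C4}$$
$$\mathbb E[(p\zeta-\kappa)\varphi]=\mathbb E[\zeta\,\mathcal D\varphi].\tag{C5}$$

Suppose $\kappa>0$. Testing (C5) with $\varphi(y,\zeta/\epsilon)$ and letting $\epsilon\to0$ shows that $\zeta>0$ almost surely. Functions of $\zeta$ alone are admissible by a cutoff in $y$. They show that $\zeta$ has density proportional to $\zeta^{-2-p/2}e^{-\kappa/2\zeta}$. Next, apply (C5) to $y_k\varphi/\zeta$, with $\varphi$ supported in $\zeta>0$, and compare with (C4). This gives $b_k\mathbb E\partial_k\varphi=\mathbb E[\kappa y_k\varphi/\zeta]$. So, given $\zeta$, the vector $y$ is $\mathcal N(0,\zeta B/\kappa)$.

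Suppose $\kappa=0$. Then (C4) says that the law $\varpi$ of $y$ solves $(B+yy^\top)\nabla\varpi=-(p+d+2)\,y\,\varpi$ as a distribution. Hence $\varpi\propto(1+y^\top B^{-1}y)^{-(p+d+2)/2}$.

In both cases $(y,\zeta)\Rightarrow(B^{1/2}g/\sqrt{X_0},\,\kappa/X_0)$, which is (C2) for one sample.

**Step 3: induction.** Condition on $m$ samples and apply Step 2 to the updated ensemble. Let $w$ be a unit eigenvector of $H^\top H$, with eigenvalue $\theta'-\nu$. It corresponds to the spike direction $Vw/\sqrt{\theta'}$, which has $b'=0$ if $Hw=0$. Otherwise $Hw/\sqrt{\theta'-\nu}$ is a unit eigenvector of $B_m$, and $\theta'\omega'=\theta'-\nu$. Step 2 therefore gives $V^\top x^{m+1}\Rightarrow H^\top y^{m+1}$ and $|x^{m+1}|^2\Rightarrow\nu+|y^{m+1}|^2$, with
$$y^{m+1}=X_m^{-1/2}\big(B_m^{1/2}g+\sqrt\kappa\,e_{d+m+1}\big).$$
This has the same conditional law as (C1). ∎

## D. From generated data to the spectrum

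**Lemma 3.** *The limit $\mathcal W$ exists. Under it, the $a_j$, $j\le r$, are finite, positive and distinct, $\sum_j1/a_j<\infty$, and the $d$ sequences $(c_{jk})_j$ are orthonormal. Under $\mathbb Q$, $\alpha_j\to0$ for $j>r$, and jointly for $j\le r$ and $k\le d$,*
$$\operatorname{tr}\Sigma\Rightarrow\nu+\sum_j1/a_j,\qquad\alpha_j\Rightarrow1/a_j,\qquad u_k\cdot v_j\Rightarrow\sqrt{\omega_k}\,c_{jk}.$$

*Proof.* Draw $A$ from (3) and take independent $\mathcal N(0,A^{-1})$ samples. By Wishart conjugacy, given $m$ samples, the next one is distributed as $X_m^{-1/2}(S+\sum_\ell y^\ell y^{\ell\top})^{1/2}g$. This is (C1) with the vectors $e_{d+m+1}$ replaced by independent $\mathcal N(0,I_L/L)$ vectors. The latter become orthonormal as $L\to\infty$, so the scalar products converge to those of the urn.

We now treat two sequences together. The first is $\Sigma$, with $\Gamma=\operatorname{tr}\Sigma-\nu$ and $c_{jk}=\hat u_k\cdot v_j$. The second is $A^{-1}$, with $\Gamma=\operatorname{tr}A^{-1}$ and $\alpha_j=1/a_j$. The traces have bounded means, so $(\Gamma,\alpha,c)$ is tight in both cases.

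Expand the samples in the eigenbasis. Given the matrix, the modes $j>l$ contribute variance $O(1/l)$ to each scalar product. Hence, for any limit point of either sequence, the array
$$Q_{\ell\ell'}=\sum_j\alpha_jg_j^\ell g_j^{\ell'}+\Big(\Gamma-\sum_j\alpha_j\Big)\delta_{\ell\ell'},\qquad M_\ell=\sum_j\sqrt{\alpha_j}\,g_j^\ell\,c_j$$
has the law of the urn array $\big(y^\ell\cdot y^{\ell'},(e_k\cdot y^\ell)_{k\le d}\big)$.

Given $(\Gamma,\alpha,c)$, and for $l\ge2$, the variables
$$Q_{11},\qquad Q_{12}Q_{23}\cdots Q_{l1},\qquad M_1Q_{12}\cdots Q_{l-1,l}M_l^\top$$
have means $\Gamma$, $\sum_j\alpha_j^l$ and $\sum_j\alpha_j^lc_jc_j^\top$. By the law of large numbers over disjoint blocks of samples, these means are functions of the array. They determine $\Gamma$ and $\alpha$. They also determine $c_j$ up to sign whenever $\alpha_j$ is positive and simple. It therefore suffices to prove the remaining properties for Wishart limit points.

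*Trace and rank.* Fatou's lemma gives $\Gamma\ge\sum_j\alpha_j$. By the form of $Q$, the difference is at most the squared distance from $y^{m+1}$ to the span of the earlier samples. By (C1), this is at most $(\kappa+\sum_kb_kg_{mk}^2)/X_m$, which tends to zero. So $\Gamma=\sum_j\alpha_j$. The number of positive $\alpha_j$ is then the dimension spanned by the urn, which is $r$.

*Orthonormality.* The span of the urn contains the vectors $\sum_lg_{ml}\sqrt{b_l}\,e_l+\sqrt\kappa\,e_{d+m+1}$. Multiplying by $g_{mk}$ and averaging over $m$ shows that $e_k$ lies in its closure. So the projections of the sequences $(c_{jk})_j$ on the closed span of the sequences $(\sqrt{\alpha_j}g_j^\ell)_j$ are orthonormal. Since $\sum_jc_{jk}^2\le1$, these sequences equal their projections.

*Simplicity.* Only $\kappa>0$ needs an argument. Condition $A$ on its eigenvectors and on all eigenvalues except $a_j$. The log density of $a_j$ on $(a_{j-1},a_{j+1})$ has derivative at least $-\|S\|/2-\sum_{i>j}(a_i-a_j)^{-1}$. Work on the event
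$$a_{j+1}\le C,\qquad a_{j+1}-a_{j-1}\ge1/C,\qquad\sum_{i>j}1/a_i\le C .$$
There the derivative is bounded below on $(a_{j-1},a_{j-1}+1/(2C))$, uniformly in $L$. The conditional probability that $a_j-a_{j-1}<\epsilon$ is thus $O(\epsilon)$. A multiple point in the limit requires $a_{j-1}=a_j<a_{j+1}$ for some $j$, so it has probability zero. ∎

## E. Spherical constraint

Take $t=p\beta$. Let $f_{N,\mu}$ be the density of $|x|^2$ for $x\sim\mathcal N(0,\Sigma)$. In polar coordinates,
$$f_{N,\mu}(\beta)=C_N\,e^{-N\beta\mu/2}\det(\mu-W)^{1/2}Z_\beta(W),\qquad\ln C_N=\tfrac N2(1+\ln\beta)+O(\ln N).\tag{E1}$$
Consequently
$$\mathbb E_{P_T}[\varphi(W)]=\frac{\mathbb E[\varphi(W)/\Omega_N]}{\mathbb E[1/\Omega_N]},\qquad\Omega_N=N\int_{\lambda_1}^\infty f_{N,\mu}(\beta)^p\,d\mu .\tag{E2}$$
For any reference value of $\mu$, (E1) also gives
$$\Omega_N=f_{N,\mu}(\beta)^p\int_{-1/\alpha_1}^\infty e^{-p\beta w/2}\det(1+w\Sigma)^{p/2}\,dw.\tag{E3}$$

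**Lemma 4.** *If $\mu$ is chosen so that $\operatorname{tr}\Sigma=\beta$, then $c\le\beta f_{N,\mu}(\beta)\le C\sqrt N$, with absolute constants $c,C>0$. In particular, $1/\Omega_N$ is bounded uniformly in $N$ and $W$.*

*Proof.* The variable $\ln|x|^2$ is the sum of $\ln\chi_N^2$ and an independent variable. This gives the upper bound.

For the lower bound, note that $\sum_j\alpha_j^2\le\beta^2$, and rescale so that $\sum_j\alpha_j^2=1$. We must bound below the density at zero of $\sum_j\alpha_j(g_j^2-1)$. If $\alpha_1\le1/2$, its characteristic function at $\tau$ has modulus at most $(1+\tau^2)^{-1}$. By Fourier inversion, the density at zero tends to $(4\pi)^{-1/2}$ as $\alpha_1\to0$.

If instead $\alpha_1\ge\epsilon$, the inequalities of Cantelli and Chebyshev show that the sum over $j\ge2$ lies in $(-C_\epsilon,\alpha_1)$ with probability bounded below. On that event, the density of the first term at the required value is bounded below.

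Finally, the integral in (E3) is at least $2/(p\beta)$. ∎

*Proof of Theorem 1.* Realize the convergence of Lemma 3 almost surely, and write $x_j=v_j\cdot x$. Let $f^{(2)}$ be the density of $\alpha_1g_1^2+\alpha_2g_2^2$. It is at most $(4\alpha_1\alpha_2)^{-1/2}$, which stays bounded because $r\ge2$.

The Gibbs measure is $\mathcal N(0,\Sigma)$ conditioned on $|x|^2=\beta$. Under it, $(x_j)_{j\ge3}$ has the density
$$f^{(2)}\Big(\beta-\sum_{j\ge3}x_j^2\Big)\Big/f_{N,\mu}(\beta)\tag{E4}$$
with respect to its Gaussian law. Given these coordinates, $(x_1,x_2)$ lies on a circle, with weight $e^{-x_1^2/2\alpha_1-x_2^2/2\alpha_2}$. The same description, with $\rho$ in place of $\beta$, defines $\mathcal G_a$.

Under the Gaussian law, $\sum_{j\ge3}x_j^2\Rightarrow\nu+\sum_{j\ge3}y_j^2$, jointly with the coordinates. This limit has no atom at $\beta$ and is smaller than $\beta$ with positive probability. Bounded convergence gives $f_{N,\mu}(\beta)\to f_a(\rho)>0$, and shows that the Gibbs coordinates converge to $\mathcal G_a$. The modes $j>l$ contribute Gaussian variance $O(1/l)$ to $x^\ell\cdot x^{\ell'}$ and to $u_k\cdot x^\ell$. Since (E4) is bounded, these scalar products converge too.

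Next, $\det(1+w\Sigma)\to e^{\nu w}\prod_j(1+w/a_j)$. Choose $l$ such that eventually $\sum_{j>l}\alpha_j<\beta-\rho/2$. For $w\ge0$,
$$\det(1+w\Sigma)\le(1+w\alpha_1)^l\,e^{(\beta-\rho/2)w}.$$
Dominated convergence in (E3) gives $\Omega_N\to\Omega(a)\in(0,\infty)$. By Lemma 4, the reweighting (E2) passes to the limit and turns $\mathcal W$ into $\mathcal P$. ∎

Lemma 4 also shows that the density of $P_T$ with respect to the $W$-marginal of $\mathbb Q$ is bounded uniformly in $N$.

## F. Overlaps and sum rules

*Proof of Theorem 2.* (i) Under $\mathcal G_a$, the law of $(y_j)_{j\ge3}$ is equivalent to a Gaussian law of full support, restricted to the open ball of squared radius $\rho$. Given these coordinates, $(y_1,y_2)$ has a positive density on its circle. This gives full support. It also gives a density for $y^1\cdot y^2$, by conditioning on everything except the angle of $(y_1^1,y_2^1)$. Ultrametricity fails in a neighborhood of three coplanar vectors at angles $0,\pi/4,\pi/2$.

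(ii) Section E gives $q_j=\mathcal G_a(y_j^2)/\beta$, and these numbers sum to $q$. The limit of (E4) is bounded, and $g_j^2-1\to0$ weakly in $L^2$. Hence $a_j\mathcal G_a(y_j^2)\to1$. It remains to show that $a_j\sim\pi^2j^2/(4\kappa)$, which is done in Sec. G.

(iii) Let $\mathsf C=\langle xx^\top\rangle$. Integration by parts in (1) gives $p\,\mathbb E_{P_T}\mathsf C=\Theta-\mathbb E_{P_T}W$. Under $\mathbb Q$, the variable $u_k^\top Wu_k$ tends to $\theta_k-b_k\omega_k$ in $L^2$, by Sec. A and Lemma 1. By the density bound, the same holds under $P_T$. Thus $\mathbb E_{P_T}u_k^\top\mathsf Cu_k\to b_k\omega_k/p$, which is the first limit in (5).

The vector field $W\mapsto\mathsf C$ has divergence $\frac N2(\beta^2-\operatorname{tr}\mathsf C^2)$. Integrating by parts along it gives
$$(p+1)\,\mathbb E_{P_T}\operatorname{tr}\mathsf C^2=\beta^2+\mathbb E_{P_T}\operatorname{tr}\Theta\mathsf C-\mathbb E_{P_T}\langle x^\top Wx\rangle .$$
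Under the Gaussian law, $x^\top(\mu-W)x=\frac1N\sum_jg_j^2\to1$. By (E4), the same limit holds under the Gibbs measure. So $\mathbb E_{P_T}\langle x^\top Wx\rangle\to\beta\mu_*-1$, and the right side tends to
$$\rho(\rho-\delta)+\frac1p\sum_k(b_k+\delta)b_k=\rho^2+\frac1p\sum_kb_k^2 .$$
Here $\delta=1/\nu-\nu$, and we used $\delta\kappa=0$. Since $\operatorname{tr}\mathsf C^2=\beta^2\langle R^2\rangle$, the second limit follows. ∎

## G. Edge of the spectrum

Assume $\kappa>0$, so that $\mu\to2$ and $\theta_k\omega_k=b_k$. Evaluate $G$ and $s$ at $z=\mu+\eta$, where $w:=N\eta\ge1$. Define
$$\mathcal L=s^2-zs+1+\frac\Lambda w,\qquad\Lambda=\eta\operatorname{tr}\Theta G+ps-t+\frac\eta N\operatorname{tr}G^2 .$$

**Loop equation.** Consider the vector field $\dot W=G$, $\dot\mu=1/\eta$. Its divergence is $\frac12[(\operatorname{tr}G)^2+\operatorname{tr}G^2]$. Adding the derivative of the log density of $\mathbb Q$ along it gives $N^2\mathcal L/2$. Hence $\mathbb E\mathcal L^2=-2N^{-2}\,\mathbb E\dot{\mathcal L}$. Since $0\le-\dot G\le G/\eta^2$,
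$$\mathbb E(w\mathcal L)^2\le2\,\mathbb E\big[s\,|2s-z|+s\eta+C(1+s)/w\big].\tag{G1}$$

We have $s\eta\le1$ and $|\Lambda|\le C(1+s)$, so $s^4\le C(\mathcal L^2+\mu^4+1)$. The right side of (G1) is at most $C(1+\mathbb Es^2)$. It follows that $\mathbb Es^4\le C$ and
$$\|s^2-zs+1\|_{L^2}\le C/w\qquad\text{for all }w\ge1.\tag{G2}$$
Insert $(2s-z)^2=z^2-4+4(s^2-zs+1)$ in (G1). Whenever $\eta\to0$, this gives
$$\mathbb E(w\mathcal L)^2\le Cw^{-1/2}+o(1).\tag{G3}$$

**Scale $1/N$.** Fix $w$ and put $s_\infty(w)=\sum_j(a_j+w)^{-1}$. Lemmas 1 and 3 give
$$s\Rightarrow1+s_\infty(w),\qquad\eta\operatorname{tr}\Theta G\Rightarrow\sum_{k,j}b_kc_{jk}^2\frac w{a_j+w},\qquad\frac\eta N\operatorname{tr}G^2\Rightarrow\sum_j\frac w{(a_j+w)^2}.\tag{G4}$$
As $w\to\infty$, these limits tend almost surely to $1$, $\sum_kb_k$ and $0$. So the limit $\Lambda_\infty(w)$ of $\Lambda$ tends to $-\kappa$.

By (G3), $\mathbb E(ws_\infty^2+\Lambda_\infty)^2\le Cw^{-1/2}$. The Borel–Cantelli lemma along geometric sequences, with monotonicity in $w$, gives $s_\infty(w)\sim\sqrt{\kappa/w}$ almost surely. By Karamata's Tauberian theorem for Stieltjes transforms [18], this is equivalent to $\#\{j:a_j\le a\}\sim\frac2\pi\sqrt{\kappa a}$. Since $\mathcal P$ is absolutely continuous with respect to $\mathcal W$, Theorem 2(ii) follows.

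**Scale $N^{-1/2}$.** Take $\eta=\tau/\sqrt N$ with $\tau>0$ fixed. Both $s$ and $\eta\operatorname{tr}\Theta G$ are monotone in $\eta$. They are squeezed between (G4) with large $w$ and Lemma 1 with small fixed $\eta$. Thus $s\to1$ and $\eta\operatorname{tr}\Theta G\to\sum_kb_k$. By convexity,
$$\frac\eta N\operatorname{tr}G^2\le2[s(\mu+\eta/2)-s(\mu+\eta)]\to0 .$$
Hence $\Lambda\to-\kappa$. The function $h(\tau)=N^{1/4}(s-z/2)$ is decreasing and convex, and (G3) gives
$$h(\tau)^2=\frac{(\tau-\sqrt\kappa)^2}\tau+\Xi_N+o(1),\qquad\Xi_N=2\sqrt\kappa-\frac{\sqrt N}4(4-\mu^2).$$

Write $h_i=h(\sqrt\kappa+i\epsilon)$ for a small $\epsilon>0$. With high probability $h_{\pm1}^2>h_0^2$, so monotonicity forces $h_{-1}>0>h_1$. Convexity then gives $h_{-3}-h_{-1}\ge h_{-1}-h_1\ge h_{-1}$. Therefore
$$3h_{-1}^2\le h_{-3}^2-h_{-1}^2=O(\epsilon^2)+o(1).$$
As $\epsilon$ is arbitrary, $\Xi_N\to0$. That is,
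$$\sqrt N\,(2-\mu)\to2\sqrt\kappa .\tag{G5}$$
The variable $N(\mu-\lambda_1)$ is tight, and $P_T$ has a bounded density. This proves the first claim of Theorem 3.

## H. Marginal likelihood

Regard $t=\kappa+p+\sum_k(\theta_k-1)_+$ as a function of $\kappa>0$, and set
$$D_N(\kappa)=N^{-1/2}\Big(\ln F(t)-N\Big[\sum_k\psi(\theta_k)-t+\frac p4\Big]\Big).$$
By Sec. E, $\ln Y=\ln F(p\beta)+\frac{pN}2(1+\ln\beta)+O(\ln N)$. So (6) is equivalent to $D_N(\kappa)\to\frac23\kappa^{3/2}$.

The function $D_N$ is convex, with derivative $\frac12\sqrt N\,\mathbb E(2-\mu)$. The law of $\mu$ is log-concave, so (G5) also holds in mean. Thus $D_N'(\kappa)\to\sqrt\kappa$. It suffices to prove, for every $\kappa>0$,
$$-o(1)\le D_N(\kappa)\le\kappa^{3/2}+o(1).\tag{H1}$$
Indeed, one then integrates $D_N'$ from $\kappa_0$ to $\kappa$ and lets $\kappa_0\downarrow0$.

For $z\ge2$, let $U(z)$ be the semicircle average of $\ln(z-\lambda)$. For $z<2$, put $U(z)=\frac12+(z-2)$. Then $2\psi(\theta)=\min_{z\ge2}[\theta z-1-\ln\theta-U(z)]$. By (E1) and Lemma 4, uniformly in $W$,
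$$\ln Z_\theta(W)=\min_{z>\lambda_1}\Big[\frac N2(\theta z-1-\ln\theta)-\frac12\ln\det(z-W)\Big]+O(\ln N).\tag{H2}$$
We average $e^{N\operatorname{tr}\Theta W/2}$ over eigenvectors by integrating over the $u_k$ with $\theta_k>0$ one at a time. Each integral has the form (H2), for a compression $W'$ of $W$ of codimension less than $K$. Its eigenvalues satisfy $\lambda_{j+K}\le\lambda_j'\le\lambda_j$.

**Lower bound.** Let $2=\bar\lambda_1>\bar\lambda_2>\cdots$ be the semicircle quantiles. Rigidity [19] implies that $\max_j|\lambda_j-\bar\lambda_j|\le N^{-3/5}$ with $P_{\rm GOE}$-probability tending to one. Then $\lambda_j'\ge\bar\lambda_j-\varepsilon$, with $\varepsilon=2N^{-3/5}$.

It follows that $\ln\det(z-W')\le NU(z+\varepsilon)$ for $z>\lambda_1'$. By (H2), each integral is at least $e^{N\psi(\theta_k)-O(N^{2/5})}$. For $\mu\in[2+2\varepsilon,2+3\varepsilon]$ we also have $\ln\det(\mu-W)\ge N/2-O(\ln N)$. Restricting $F(t)$ to these $W$ and $\mu$ gives the lower bound in (H1).

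**Upper bound.** We first show that, under $\mathbb Q$,
$$N^{-1/2}\sup_{z\ge\mu+1/N}|\ln\det(z-W)-NU(z)|\to0.\tag{H3}$$
The supremum is at most $N\int_{1/N}^\infty|s-U'|\,d\eta$. Put $\eta_0=5\sqrt{\kappa/N}$. By Sec. G, with high probability, $s<z/2$ and $z-2\ge\eta/2$ for all $\eta\ge\eta_0$. On this event,
$$|s-U'|\le\begin{cases}|s^2-zs+1|\,(\eta/2)^{-1/2},&\eta\ge\eta_0,\\[2pt] |s^2-zs+1|^{1/2}+CN^{-1/4},&\eta\le\eta_0,\end{cases}$$
where the second line also uses (G5). By (G2), these bounds contribute $O(N^{1/4})$ in mean to the supremum. This proves (H3).

Now take an event of $\mathbb Q$-probability at least $1/2$ on which $\|W\|\le C$ and the errors in (G5) and (H3) are uniformly $o(1)$. It depends only on $\mu$ and the eigenvalues. Restricting $F(t)$ to it changes $\ln F$ by at most $\ln2$.

In (H2), choose $z=\mu+1/N$ when $\theta_k\ge1$, and $z=\theta_k+1/\theta_k$ otherwise. Interlacing gives $\ln\det(z-W')\ge\ln\det(z-W)-C$. Also $\det(\mu-W)\le\det(\mu+1/N-W)$. By (H3), the logarithm of the integrand, averaged over eigenvectors, is then at most
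$$N\Big[\sum_k\psi(\theta_k)-t+\frac p4\Big]+\frac N2\kappa(2-\mu)+o(\sqrt N).$$
With (G5), this gives the upper bound in (H1) and completes the proof of Theorem 3. ∎
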